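# Multirate Learning with Few Backward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multirate training updates the last layer of a network at every step and backpropagates through the body once every $k$ steps. In between, the body either rests or drifts along a line. We ask how many backward passes are needed to learn, for the binary cross-entropy loss, a linear last layer, and fixed-point gradients with inverse-polynomial adversarial error.

With linear drift, two passes suffice to learn any class of $K$ efficiently computable hypotheses, agnostically and under any distribution. This uses a purpose-built ReLU network of polynomial size, a large stepsize, no momentum, and a number of last-layer steps nearly linear in $K$. Without drift, every polynomially bounded network needs $2^d/\mathrm{poly}(d)$ passes to learn parities on $d$ bits, however large $k$ is. More generally, $r+1$ passes simulate $r$ rounds of statistical queries. If the frozen part of the body may be arbitrarily large, this bounds the passes needed for fine-tuning by the excess loss or the uncertainty left after pre-training.

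For training from scratch we give tight limits on two families of parity tasks. On the first, any fixed number $R\ge2$ of passes requires $k=2^{d/(R-1)}$ up to polynomial factors, and this suffices. On the second, saving even one pass over gradient descent takes exponential resources.

## 1. Introduction

Multirate integrators save work by evaluating the expensive, slowly varying part of a differential equation less often than the rest (Rice, 1960; Gear & Wells, 1984). Vlaar & Leimkuhler (2022) brought this principle to neural networks, with the last layer as the fast part and the body as the slow part. They also introduced *linear drift*: between backward passes, the body keeps moving in its most recent update direction.

In their experiments, one backward pass in five was enough for fine-tuning, and drift improved accuracy. The same schedule hurt generalization when training from scratch. Their convergence bound worsens with $k$ and does not distinguish these cases. This leaves open how many backward passes learning requires, and whether drift can change that number.

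Consider learning an unknown parity of $d$ uniform bits. At limited precision, gradient descent on a polynomially bounded network needs $2^d/\mathrm{poly}(d)$ steps, each with a backward pass. We show that extra last-layer steps do not change this if the body rests. If the body drifts, two backward passes are enough, and the total number of steps stays within a polynomial factor of the minimum. The first pass sets the body moving through the candidate hypotheses. The last layer compares them and remembers the best. The second pass writes the winner into the body.

We work with cross-entropy, a linear last layer, and the precision and size assumptions of Section 3.2. The upper bounds use specially constructed networks and no momentum. The lower bounds cover all bodies, stepsizes and momenta. Our results are:

- (Section 3) With drift, $r+1$ backward passes simulate any $r$-round statistical query program. The number of trainable parameters depends only on its memory and on $r$. Two passes therefore learn any finite class. Removing drift can increase the number of passes exponentially.
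- (Section 4) If the frozen part of the body is unrestricted, any statistical query learner can be reproduced with a number of passes governed by what pre-training has left to learn. This number does not depend on how long the learner runs.
- (Section 5) From scratch, $R$ passes can require $k\approx2^{d/(R-1)}$ fast steps per cycle, and this is tight. For every $L$ there are also tasks that gradient descent learns in $L$ steps and that no scheme with subexponential resources learns in $L-1$ passes.

In this model, forward passes can carry out the search, and backward passes are needed only to change what is searched next.

## 2. Background

A *task* is a distribution $D$ of pairs $(x,y)\in\{0,1\}^d\times\{\pm1\}$. The cross-entropy of a real-valued predictor $f$ is
$$
\mathcal L=\mathbb E\log(1+e^{-2yf})=\mathbb E\log(2\cosh f)-\mathbb E[yf]. \tag{1}
$$
Its gradient is $\mathbb E[(\tanh f-y)\nabla f]$.

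We use a one-bit form of the statistical queries of Kearns (1998). A *query* with tolerance $\kappa\in(0,1]$ is a function $q(x,y)\in[-1,1]$. Its answer must be $1$ if $\mathbb Eq\ge\kappa$ and $0$ if $\mathbb Eq\le-\kappa$. Otherwise either answer is valid. Querying shifted copies of $q$ estimates $\mathbb Eq$ to accuracy $O(\kappa)$.

A *program* has $S$ bits of memory, initially zero, and runs for $r$ rounds of $T$ instructions. An instruction overwrites one bit, either with the NAND of two bits or with the answer to a query. The instructions of a round, including its queries, are determined by the round number and the *snapshot* of the memory at the start of that round. The output is a predictor determined by the final memory. An *execution* on $D$ is a run in which all answers are valid.

The program has *circuit size* $C$ if a Boolean circuit of that size computes the current instruction, the query value and the output value. Its inputs are the round number, the position in the round, the snapshot or final memory, and $(x,y)$.

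## 3. Multirate Training with Few Backward Passes

Section 3.1 describes the training scheme, Section 3.2 shows what it can learn, and Section 3.3 removes the drift.

### 3.1. A Partition-based Model of Learning

We consider networks
$$
f(x)=\varphi_0(x;\theta)+\sum_{i=1}^M w_i\varphi_i(x;\theta).
$$
The last layer $w\in\mathbb R^M$ is fast, and the body parameters $\theta\in\mathbb R^P$ are slow. The term $\varphi_0$ is an offset computed by the body. The body may contain frozen weights. It may also use fresh random bits for each example, as dropout does, and expectations include these bits.

One *cycle* of each scheme of Vlaar & Leimkuhler (2022) is given below. The momenta start at zero.

> **Algorithm 1 (linear drift).**
> Set $p_S\leftarrow\mu p_S+\nabla_\theta\mathcal L$. Then repeat $k$ times:
> $$p_F\leftarrow\mu p_F+\nabla_w\mathcal L,\qquad w\leftarrow w-\tfrac hk p_F,\qquad \theta\leftarrow\theta-\tfrac hk p_S.$$

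> **Algorithm 2 (no drift).**
> Set $p_S\leftarrow\mu p_S+\nabla_\theta\mathcal L$ and $\theta\leftarrow\theta-hp_S$. Then repeat $k$ times:
> $$p_F\leftarrow\mu p_F+\nabla_w\mathcal L,\qquad w\leftarrow w-\tfrac hk p_F.$$

A *backward pass* is an evaluation of $\nabla_\theta\mathcal L$, so $R$ cycles use $R$ passes. Algorithm 1 with $k=1$ and $\mu=0$ is ordinary gradient descent.

### 3.2. Learnability Analysis

We use a variant of the precision model of Abbe et al. (2021).

**Assumption 3.1 (precision).** The number $1/\tau$ is an integer. Each gradient is replaced by an arbitrary vector with entries in $\tau\mathbb Z$ that differs from it by at most $\tau$ in every entry. We call the resulting runs *admissible*.

A zero gradient may be reported as $\pm\tau$ at every step, so rounding does not protect stored information.

**Assumption 3.2 (size).** For some $N\ge2$ we have $M,P,1/\tau\le N$. At every point visited by an admissible run on the tasks considered, the body is differentiable in $\theta$, and
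$$
|\varphi_i|\le N,\qquad |\partial_{\theta_j}\varphi_i|\le N\qquad(0\le i\le M,\ 1\le j\le P).
$$
At these points also $|w_i|\le N$, unless $\varphi_i$ vanishes identically near the current $\theta$. We then call the network *$N$-bounded*.

A network *learns* a task if every admissible run ends with $\mathcal L\le1/4$. The following theorem is proved in Appendix A.

**Theorem 3.3 (simulation).** *Consider a program with $S$ bits, $r$ rounds of $T$ instructions, tolerance $\kappa$, and output bounded by $G$. There is a network with $M=2S+1$ and $P=rS+1$, initialized at zero and using two random bits per example, and there are parameters*
$$
1/\tau=O\big((S+r)/\kappa^2\big),\qquad k=O(ST/\kappa),\qquad h/k=\tau^{-3},\qquad \mu=0,
$$
*with the following property. On every task, every admissible run of $r+1$ cycles of Algorithm 1 ends with $f$ equal to the output of an execution of the program on that task.*

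*The network is $O(\tau^{-3}+G)$-bounded. If the program has circuit size $C$, the body can be a ReLU network of size $\mathrm{poly}(C,S,r,\log T,\log(1/\kappa))$ whose remaining weights are frozen.*

The per-example gradient entries of this network are bounded by an absolute constant. By Hoeffding's inequality, the conclusion therefore holds with probability $1-\beta$ for SGD with rounded gradients and fresh minibatches of size $O(\tau^{-2}\log(krS/\beta))$.

The proof must handle two effects of the gradient error. The error accumulated in the last layer over a cycle can far exceed the values stored there. The speed of the drift is also uncertain, so the body cannot count steps. We use operations that tolerate an uncertain number of repetitions and that continually restore the memory.

**Theorem 3.4 (two backward passes).** *Let $g_0,\dots,g_{K-1}:\{0,1\}^d\to\{\pm1\}$, where $K\ge2$ and a circuit of size $C$ computes $g_i(x)$ from $(i,x)$. For every $\varepsilon\in(0,1)$ there is a $\mathrm{poly}(\log K,1/\varepsilon)$-bounded ReLU network of size $\mathrm{poly}(C,\log K,1/\varepsilon)$, with $O(\log K)$ trainable parameters, such that the following holds for $\mu=0$, suitable $h$ and $\tau$, and*
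$$
k=O(K\log^2K/\varepsilon^2).
$$
*On every task, every admissible run of two cycles of Algorithm 1 ends with $f=2g_i$ for an index $i$ satisfying*
$$
\Pr[g_i(x)\ne y]\le\min_j\Pr[g_j(x)\ne y]+\varepsilon .
$$

The proof is in Appendix B. For example, fix $t$ and $\varepsilon$. All functions of $t$ unknown coordinates are then learned with two backward passes and $O(d^t\log^2d)$ fast steps, under any input distribution and any label noise.

### 3.3. Ablation of the Drift

**Theorem 3.5.** *Consider $K$ distinct parity tasks $y=(-1)^{s\cdot x}$ with uniform $x$. Suppose an $N$-bounded network learns at least half of them in $R$ cycles, for some $h$, $\mu$ and $k$.*

1. *For Algorithm 2, $R+1\ge K/(96N^{10})$.*
2. *For Algorithm 1, $Rk+1\ge K/(96N^{10})$. If $R=1$, then $K\le192N^{10}$.*

The proof is in Appendix C. Take $K=2^d$ and $N$ a sufficiently large polynomial in $d$. For large $d$, the least number of backward passes is exactly two with drift, and at least $2^d/\mathrm{poly}(d)$ without it. Part 2 also shows that the number of fast steps in Theorem 3.4 is optimal up to a polynomial in $N$.

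## 4. Backward Passes in Transfer Learning

**Background.** Pre-training can supply a predictor that is already close to optimal. It can also supply a prior over downstream tasks. Each gives a bound on the number of backward passes.

**Methodology.** A *learner* is a deterministic procedure that makes at most $Q\ge2$ fully adaptive queries of tolerance $\kappa$ and outputs a predictor bounded by $G$. Training an $N$-bounded network for $T_0$ steps gives a learner with $Q=T_0\,\mathrm{poly}(N)$ and $1/\kappa=\mathrm{poly}(N)$: estimate each gradient entry within $\tau/2$ and round it.

A network *reproduces* the learner on a task if every admissible run ends with a predictor that the learner outputs for some valid answers on that task. The network then inherits every guarantee of the learner.

**Theorem 4.1.** *Fix a learner, and allow the frozen part of the body to be arbitrarily large. In each case below there is a network that reproduces the learner in $r+1$ cycles of Algorithm 1 with $\mu=0$.*

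1. *Fix the input distribution, a predictor $f_0$ and $\mathcal E\ge0$. Put $r=1+\lfloor32\mathcal E/\kappa^2\rfloor$. The network works on every task with that input distribution and with $\mathcal L(f_0)-\inf_f\mathcal L(f)\le\mathcal E$. Both $N$ and $k/Q$ are at most $\mathrm{poly}(r,\log Q,1/\kappa,G)$.*
2. *Fix a prior $\pi$ on a finite set of tasks and integers $K\ge2$, $r\ge1$. The network works on every task with $\pi(D)\ge K^{-r}$. Both $N$ and $k/K$ are at most $\mathrm{poly}(r,Q,\log K,1/\kappa,G)$.*

The proof is in Appendix B. Neither number of passes depends on $Q$.

In part 1, the choice $f_0=0$ always allows $\mathcal E=\log2$. For a fixed input distribution, a training run of any length can thus be reproduced with $\mathrm{poly}(N)$ backward passes, where $N$ bounds the original network. A pre-trained predictor with $\mathcal E<\kappa^2/32$ brings this down to two.

In part 2, a learnable family of $2^H$ tasks, with $H>0$, needs at most
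$$
1+\lceil H/\log_2K\rceil \tag{2}
$$
passes. The next section shows that this exchange between fast steps and backward passes cannot be improved in general.

## 5. Multirate Training From Scratch

Split $d=Lm$ coordinates into $L$ consecutive blocks of length $m$. With probability $1/2$, draw $x$ uniformly. Otherwise choose $j\in\{1,\dots,d\}$ uniformly, set $x_j=1$, fill all blocks before the block of $j$ with uniform bits, and set the remaining coordinates to zero. The *graded parity* tasks have this input distribution and labels $y=(-1)^{s\cdot x}$, for $s\in\{0,1\}^d$.

Each block of $s$ is easy to find once the earlier blocks are known. The upper bounds below are proved in Appendix B and the lower bounds in Appendix C.

### 5.1. The Trade-off Between Fast Steps and Backward Passes

**Theorem 5.1.** *Let $m=1$. If an $N$-bounded network learns at least half of the graded parities in $R$ cycles of Algorithm 1 or 2, then*
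$$
d<(R-1)\log_2k+(R+1)\log_2\big(200(R+1)N^{10}\big).
$$
*Conversely, for $2\le R\le d+1$ there is a $\mathrm{poly}(d)$-bounded ReLU network of polynomial size that learns all of them in $R$ cycles of Algorithm 1, with $k\le2^{d/(R-1)}\mathrm{poly}(d)$.*

For fixed $R\ge2$ and polynomially bounded networks, the least possible $k$ is therefore $2^{d/(R-1)}$ up to polynomial factors. This matches (2).

**Comparison with fine-tuning.** When $k$ and $N$ are polynomial, training from scratch needs $\Omega(d/\log d)$ passes. Suppose instead that pre-training supplies a string within Hamming distance $\Delta\in\{1,\dots,d\}$ of $s$. At most $(d+1)^\Delta$ tasks remain.

A learner can find the bits in order with $d$ queries, since
$$
\mathbb E\Big[y\,(-1)^{\sum_{i<j}s_ix_i}\,\mathbf 1\{\text{the last 1 of }x\text{ is at }j\}\Big]
$$
has sign $(-1)^{s_j}$ and magnitude at least $1/(2d)$. Theorem 4.1(2) with $K=d+1$ then gives $\Delta+1$ passes, with polynomial $k$ and $N$.

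### 5.2. Tasks on Which No Pass Can Be Saved

**Theorem 5.2.** *For all $L$ and $m$, ordinary gradient descent on some $\mathrm{poly}(d)$-bounded network learns every graded parity in $L$ steps. If*
$$
100\,L\,k\,N^{10}\le2^m,
$$
*then no $N$-bounded network learns at least half of them in fewer than $L$ cycles of Algorithm 1 or 2.*

The number of backward passes thus defines a strict hierarchy. Removing one pass can raise the required resources from polynomial to exponential in $m$.

## 6. Related Work

The scheme and linear drift are due to Vlaar & Leimkuhler (2022). Fast and slow weights appear already in Hinton & Plaut (1987). Marion & Berthier (2023) analyze shallow networks whose output layer is trained much faster than the hidden layer, and Boursier & Flammarion (2026) study two-timescale fine-tuning. Dandi et al. (2024) and Moniri & Hassani (2026) describe what a few large first-layer steps learn in two-layer networks. Those results concern particular architectures, while we optimize over architectures.

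The closest results are the universality theorems of Abbe & Sandon (2020) and Abbe et al. (2021). We take from them the idea of storing query answers in weights and placing a circuit in the forward pass. Their simulations spend at least one full gradient step per query. In Theorem 3.3, one backward pass serves a round of any length, and the last layer processes the answers.

Chatziafratis, Roughgarden & Wang (2019) showed that online gradient descent on a prescribed sequence of examples can evaluate logic gates. Tyurin (2025) relates logistic regression with large stepsizes to the perceptron. Our gates use both ideas. Here the examples come from an unknown distribution, the drift supplies the instruction sequence, and the updates and their timing are perturbed adversarially.

The linear dependence of (1) on the label is well known (Patrini et al., 2016). Daniely & Feldman (2019) study learners whose label-dependent queries are non-adaptive. Our lower bounds build on the Fourier argument of Blum et al. (1994). Graded parities iterate the masked parities of Kasiviswanathan et al. (2011) and resemble the mixed inputs of Abbe, Cornacchia & Lotfi (2023). Joshi, Misiakiewicz & Srebro (2024) determine adaptive and non-adaptive query complexities for sparse functions.

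The program in Theorem 4.1(1) adapts the simulate-and-correct argument of Feldman (2012). The program in Theorem 4.1(2) is a multiway version of the halving algorithm (Littlestone, 1988).

## 7. Discussion and Future Work

**Architectures.** The upper bounds describe what the training scheme can do with a suitably designed body. They rely on frozen circuitry, a large fast stepsize and fixed-point gradients. They do not show that standard randomly initialized networks behave this way. They also give no wall-clock speed-up, because forward passes remain necessary. A separation between the two algorithms on a standard architecture is open.

**Other fast parts.** The lower bounds use both the linearity of the last layer and the form of (1). A nonlinear fast part can make label-dependent queries adaptively within a cycle. It would be useful to know how the number of passes depends on the depth of the fast part.

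**Precision.** Limited precision is essential to the lower bound argument. When precision is fine relative to the batch size, individual examples can be recovered from gradients (Abbe et al., 2021).

## 8. Conclusion

For cross-entropy training with a linear fast layer and limited precision, linear drift can reduce the number of backward passes from exponentially many to two. With a suitable body, what remains is about one pass per round of adaptivity. Pre-training can make this number small, while some tasks learned from scratch allow no saving without exponential cost.

## References

Abbe, E., Cornacchia, E., and Lotfi, A. Provable advantage of curriculum learning on parity targets with mixed inputs. *NeurIPS*, 2023.

Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

Abbe, E. and Sandon, C. On the universality of deep learning. *NeurIPS*, 2020.

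Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

Boursier, E. and Flammarion, N. Two-timescale fine-tuning provably learns new features for two-layer ReLU networks. arXiv:2609.34667, 2026.

Chatziafratis, V., Roughgarden, T., and Wang, J. R. On the computational power of online gradient descent. *COLT*, 2019.

Dandi, Y., Krzakala, F., Loureiro, B., Pesce, L., and Stephan, L. How two-layer neural networks learn, one (giant) step at a time. *JMLR*, 2024.

Daniely, A. and Feldman, V. Locally private learning without interaction requires separation. *NeurIPS*, 2019.

Feldman, V. A complete characterization of statistical query learning with applications to evolvability. *J. Comput. Syst. Sci.*, 2012.

Gear, C. W. and Wells, D. R. Multirate linear multistep methods. *BIT*, 1984.

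Hinton, G. E. and Plaut, D. C. Using fast weights to deblur old memories. *Proc. Cognitive Science Society*, 1987.

Joshi, N., Misiakiewicz, T., and Srebro, N. On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*, 2024.

Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. What can we learn privately? *SIAM J. Comput.*, 2011.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

Marion, P. and Berthier, R. Leveraging the two-timescale regime to demonstrate convergence of neural networks. *NeurIPS*, 2023.

Moniri, B. and Hassani, H. Feature learning in linear-width two-layer networks: Two vs. one step of gradient descent. arXiv:2605.17767, 2026.

Patrini, G., Nielsen, F., Nock, R., and Carioni, M. Loss factorization, weakly supervised learning and label noise robustness. *ICML*, 2016.

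Rice, J. R. Split Runge–Kutta method for simultaneous equations. *J. Res. Natl. Bur. Stand.*, 1960.

Tyurin, A. From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. *AAAI*, 2025.

Vlaar, T. and Leimkuhler, B. Multirate training of neural networks. *ICML*, 2022. arXiv:2106.10771.

## Appendix A. Simulation Analysis

Let $\delta=1/32$, and let $\gamma$ be the power of two in $(2^{-14}\kappa,2^{-13}\kappa]$. Set
$$
\frac1\tau=\frac{400(S+r+1)}{\gamma^2},\qquad \eta=\tau^{-3},\qquad k=10T(3S+3)\frac{16}{\gamma},\qquad h=k\eta .
$$

Write $z=w/\eta$. A fast step subtracts the reported gradient from $z$, so $z\in(\tau\mathbb Z)^M$ throughout. Since $\eta\tau$ is an integer, $\theta$ is always an integer vector. It therefore suffices to define the body on the cube of radius $1/4$ around each integer point $\bar\theta$.

We call the coordinates of $z$ *cells*. They form two *banks* of $S$ cells and an *accumulator* $z_a$. The slow parameters are a *clock* $c$ and *registers* $\rho_1,\dots,\rho_r\in\mathbb R^S$. With $e_i$ denoting the unit vector of cell $i$, we use two operations:
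$$
\mathrm{Push}(v,b):\ z\leftarrow z+v\,\mathbf 1\{\langle v,z\rangle\le b\},
\qquad
\mathrm{Add}(q):\ z\leftarrow z+\tfrac{\gamma}{32}(\mathbb Eq)\,e_a .
$$
Here $v\in(\gamma\mathbb Z)^M$, $\|v\|_\infty\le1$, $\|v\|_1\le4/3$ and $b\in\gamma\mathbb Z\cap[-1,1]$. A Push *fires* when its indicator equals one.

**Lemma A.1.** *Fix an integer point $\bar\theta$, an operation, a bank, and at most one register. The body can be defined near $\bar\theta$, affinely in $\theta$, so that the following hold whenever $z\in(\tau\mathbb Z)^M$ and $\|z\|_\infty\le3$.*

1. *A fast step at $\bar\theta$ performs the operation, with error at most $2\tau$ in each cell.*
2. *A backward pass at $\bar\theta$ reports $-1$ for the clock, minus the contents of the bank for the chosen register, and $0$ for the other registers. Each entry has error at most $2\tau$.*

*Proof.* Let $\xi\in\{\pm1\}$ and $\zeta\in\{0,1\}$ be fair random bits, and write $\varphi=(\varphi_1,\dots,\varphi_M)$.

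When $\zeta=0$, the body is constant in $\theta$ on the cube. For $\mathrm{Push}(v,b)$, set
$$
\varphi=2\xi v,\qquad
\varphi_0=\begin{cases}-2\eta(b+\gamma\tau/2),&\xi=1,\\ 10\eta,&\xi=-1.\end{cases}
$$
For $\mathrm{Add}(q)$, write $q=y\psi(x)+\psi_0(x)$, where $|\psi|+|\psi_0|\le1$, and set
$$
\varphi=\tfrac\gamma{16}(\psi-\xi\psi_0)e_a,\qquad \varphi_0=10\eta\xi .
$$

When $\zeta=1$, set $\varphi_0=\xi\big(10\eta-2(c-\bar c)\big)$. If register $\rho_j$ was chosen, give the $i$th cell of the chosen bank the feature $-2\xi(\rho_{j,i}-\bar\rho_{j,i})/\eta$. All other features are zero.

Both $\langle v,z\rangle$ and $b$ lie in $\gamma\tau\mathbb Z$, and $|\langle v,z\rangle|\le4$. Hence $|f|\ge\eta\gamma\tau\ge1/\tau$ at $\bar\theta$ in every case. The entries of $\nabla f$ are at most $6$ in absolute value. Replacing $\tanh f$ by $\operatorname{sign}f$ thus changes each gradient entry by at most $12e^{-2/\tau}\le\tau$. We compute the gradients after this replacement, using that $\xi$ is independent of $(x,y)$.

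The case $\zeta=1$ contributes nothing to $\nabla_w\mathcal L$, since $\varphi=0$ at $\bar\theta$. For Push, $f$ is negative exactly when $\xi=1$ and $\langle v,z\rangle\le b$. The fast gradient is therefore
$$
v\,\mathbb E[\xi\operatorname{sign}f\mid\zeta=0]=-v\,\mathbf 1\{\langle v,z\rangle\le b\}.
$$
For Add, it is
$$
\tfrac\gamma{32}\,\mathbb E[(\xi-y)(\psi-\xi\psi_0)]\,e_a=-\tfrac\gamma{32}(\mathbb Eq)\,e_a .
$$

Only $\zeta=1$ contributes to $\nabla_\theta\mathcal L$. The clock entry is $\frac12\mathbb E[(\xi-y)(-2\xi)]=-1$. The same calculation gives the register entries. Assumption 3.1 adds a further error of at most $\tau$. ∎

A *slot* repeats one operation for some number of steps between $8/\gamma$ and $32/\gamma$. A *sweep* consists of $3S+3$ slots. It reads one bank, the *source*, and writes the other, the *target*. Write $i'$ for the target cell corresponding to source cell $i$. The slots of a sweep are as follows.

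1. For each target cell and for the accumulator, with unit vector $e$, run $\mathrm{Push}(\gamma e,0)$ and then $\mathrm{Push}(-\gamma e,0)$.
2. Run $\mathrm{Add}(q)$ if the instruction is a query $q$. Otherwise run $\mathrm{Add}(0)$.
3. Write each target cell $o'$ with one slot from the table.

| New value of bit $o$ | Operation |
|---|---|
| unchanged | $\mathrm{Push}(e_{o'}-\delta e_o,\,-\delta/2)$ |
| NAND of bits $i,j$ | $\mathrm{Push}(e_{o'}+\delta e_i+\delta e_j,\,3\delta/2)$ |
| query answer | $\mathrm{Push}(e_{o'}-\delta e_a,\,0)$ |

An *idle* sweep leaves every bit unchanged.

**Lemma A.2.** *Suppose that at the start of a sweep the source is within $3\gamma$ of a bit string in each cell, and all other cells have absolute value at most $2$. Then throughout the sweep, $\|z\|_\infty\le3$ and the source stays within $1/10$ of that string. At the end, the target is within $3\gamma$ of a valid result of the instruction, and all other cells have absolute value at most $2$.*

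*Proof.* We argue step by step. The bounds below keep $\|z\|_\infty\le3$, so Lemma A.1 applies at each step. Over the sweep, the absolute errors in any one cell sum to at most
$$
2\tau(3S+3)\cdot32/\gamma\le\gamma .
$$

*Resetting.* The first slot for a cell adds $\gamma$ whenever the cell is nonpositive. It lasts at least $8/\gamma$ steps, so the cell is positive at some time. From then on only errors can lower it, so it ends at least $-\gamma$. Likewise, the cell is negative at some time in the second slot and ends at most $\gamma$. A firing in that slot leaves it at least $-\gamma$ before errors, so it ends in $[-2\gamma,\gamma]$.

Each target cell therefore stays within $3\gamma$ of zero until its writing Push fires. Before it is read, the accumulator is within $3\gamma$ of $\lambda\,\mathbb Eq$ for some $\lambda\in[1/4,1]$.

*At most one firing.* Once a writing Push has fired, its target cell is at least $1-3\gamma$. The other terms of $\langle v,z\rangle-b$ total at most $8\delta=1/4$ in absolute value. Hence it does not fire again.

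Each source cell is moved by at most $\delta$ through copying and at most $2\delta$ through a NAND. It stays within $4\gamma+3\delta<1/10$ of its bit.

*Gates.* Before firing, $\langle v,z\rangle-b$ equals $z_{o'}+\delta(1/2-z_o)$ for a copy, and $z_{o'}+\delta(z_i+z_j-3/2)$ for a NAND. In both cases the second term has magnitude at least $0.3\delta>3\gamma$. It is negative exactly when the required bit is $1$.

*Queries.* Before firing, $\langle v,z\rangle=z_{o'}-\delta z_a$. If $|\mathbb Eq|\ge\kappa$, then $\delta z_a$ has the sign of $\mathbb Eq$ and magnitude at least $\kappa/128-3\delta\gamma>3\gamma$. The required answer is then written. Otherwise the Push fires once or never, and either outcome is valid.

Every target cell thus ends within $3\gamma$ of its required bit. The source cells and the accumulator end with absolute value below $2$. ∎

**Proof of Theorem 3.3.** Put $u=c/\eta$. We specify the body at each integer point through the value of $u$.

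*Schedule.* Divide $[0,\infty)$ into intervals of length $16/\gamma$, one per slot. Group them into sweeps, exchanging the two banks after each sweep. Every unit interval of $u/k$ then contains $10T$ sweeps. Read a register as a bit string by testing $\rho_{j,i}/h>1/4$.

- For $1\le j\le r$, the $T$ sweeps with $u/k\in[j-0.4,j-0.3)$ execute round $j$. Their snapshot is read from $\rho_{j-1}$, or is zero if $j=1$. All other sweeps are idle.
- In Lemma A.1 choose the current source bank. Choose register $\rho_j$ if the integer $j$ nearest to $u/k$ lies in $\{1,\dots,r\}$, and no register otherwise.
- For $u/k\ge r+0.6$, override these rules. Set $\varphi=0$, and let $\varphi_0$ be the program's output for the memory read from $\rho_r$.

*Correctness.* We use induction along the run. Each backward pass reports a clock gradient within $2\tau$ of $-1$, so $u$ increases by between $1-2\tau$ and $1+2\tau$ per step. Each completed slot therefore has an allowed length. After $j$ cycles and $t$ further steps,
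$$
|u/k-(j+t/k)|\le2\tau(r+1)\le1/100 . \tag{3}
$$
The initial state $z=0$ satisfies the hypothesis of Lemma A.2, and each sweep restores that hypothesis.

By (3), round $j$ lies inside cycle $j$, and backward pass $j+1$ takes place at $u/k=j\pm0.01$. The sweeps in between are idle. At that pass, the source is thus within $1/10$ of the memory after round $j$, and the chosen register is $\rho_j$.

After $t$ steps of cycle $j+1$, each entry of $\rho_j/h$ equals $t/k$ times the corresponding source entry at that pass, up to a total error of $1/100$. The register is read only during cycle $j+1$, and by (3) only when $t/k\ge0.59$. A one then gives a value above $1/2$, and a zero gives at most $0.11$. Every snapshot and the final memory are therefore read correctly. The run ends with $u/k\ge r+0.99$, so $f$ is the program's output.

*Size.* The features and their derivatives are $O(\eta+G)$. We have $|w_i|\le3\eta$ until $\varphi$ is set to zero. This proves boundedness.

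For the ReLU realization, all slow parameters have absolute value at most $4(r+1)h$. Shift them by a fixed integer to make them nonnegative. Suppose $v$ is within $1/4$ of an integer in $[0,2^{j+1})$. Then $2(v-2^j)+3/2$, clipped to $[0,1]$, is the leading binary digit of that integer. Subtracting $2^j$ times this digit and repeating gives all digits of $\bar\theta$ and the remainder $\theta-\bar\theta$.

The digits are locally constant. A Boolean circuit of the stated size computes from them the schedule and the coefficients in Lemma A.1, and ReLU units implement its gates exactly. The remaining products of a bit $b$ and a remainder $v$ equal $\mathrm{ReLU}(v+2b-1)-b$. ∎

## Appendix B. Proofs of the Upper Bounds

**Lemma B.1.** *Let $g_0,\dots,g_{K-1}$ take values in $[-1,1]$, with $K\ge2$. One round with tolerance $\kappa$, $O(\log K)$ bits and $O(K\log K/\kappa)$ instructions finds an index maximizing $\mathbb E[yg_i]$ within $6\kappa$.*

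*Proof.* Run through the thresholds $t=-1,-1+2\kappa,\dots$ in $[-1,1]$ in increasing order. For each $t$ and each $i$, query $(yg_i-t)/2$. If the answer is $1$, overwrite a stored index with $i$. This conditional overwrite takes $O(\log K)$ NAND instructions.

Let $c^*$ be the maximal correlation. If $c^*<-1+2\kappa$, any index is adequate. Otherwise some threshold in $(c^*-4\kappa,c^*-2\kappa]$ forces the answer $1$. The last overwrite then occurs at a threshold $t>c^*-4\kappa$, and its index has correlation above $t-2\kappa$. ∎

**Proof of Theorem 3.4.** Apply Lemma B.1 with $\kappa$ a power of two in $(\varepsilon/6,\varepsilon/3]$, and output $2g_i$. The classification error is $(1-\mathbb E[yg_i])/2$, so the excess error is at most $3\kappa$. The loops have circuit size $\mathrm{poly}(C,\log K,\log(1/\kappa))$. Apply Theorem 3.3 with $r=1$. ∎

**Proof of Theorem 4.1(1).** The program maintains a predictor $g$, initially $f_0$. Consider the synthetic task with the given input distribution and $\mathbb E[y\mid x]=\tanh g(x)$. Run the learner on it, answering $1$ exactly when the synthetic mean of the query is positive. This determines at most $Q$ queries $y\psi_i+\psi_{i,0}$ and an output, without using the true labels.

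For query $i$, the true mean minus the synthetic mean is
$$
\Delta_i=\mathbb E[(y-\tanh g)\psi_i].
$$
In one round, for every $i$ and $\sigma\in\{\pm1\}$, query
$$
\tfrac13\big(\sigma(y-\tanh g)\psi_i-\kappa/2\big)
$$
with tolerance $\kappa/12$. In fresh memory, record the last pair $(i,\sigma)$ with answer $1$, if there is one.

If there is none, then $|\Delta_i|<3\kappa/4$ for all $i$. The synthetic answers are then valid on the true task. The program's final output is the learner's output in the first such round.

Otherwise $\sigma\Delta_i>\kappa/4$, and we replace $g$ by $g+(\kappa/4)\sigma\psi_i$. The second derivative of the loss in $f$ is at most $1$, so the loss decreases by at least
$$
(\kappa/4)^2-\tfrac12(\kappa/4)^2=\kappa^2/32 .
$$
This can happen at most $\lfloor32\mathcal E/\kappa^2\rfloor=r-1$ times.

The records determine $g$, and hence the queries of the next round. The program has $S=O(r\log Q)$ and $T=O(Q\log Q)$. Apply Theorem 3.3. ∎

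**Proof of Theorem 4.1(2).** View the learner as a binary tree of depth at most $Q$, with query $q_v$ at node $v$. Put $\kappa'=\kappa/(8Q)$. We assign a set of tasks $V_v$ to each node, starting with all tasks at the root.

The $Q$ open intervals of radius $2\kappa'$ centered at $0,4\kappa',\dots,4(Q-1)\kappa'$ are disjoint. One center $t_v$ therefore satisfies
$$
\pi\{D\in V_v:|\mathbb E_Dq_v-t_v|<2\kappa'\}\le\pi(V_v)/Q .
$$
At $v$, ask $(q_v-t_v)/2$ with tolerance $\kappa'$. Its answer is also valid for the original query. Assign to the children of $v$ the sets
$$
V_{v1}=\{D\in V_v:\mathbb E_Dq_v>t_v-2\kappa'\},\qquad
V_{v0}=\{D\in V_v:\mathbb E_Dq_v<t_v+2\kappa'\}.
$$
The true task lies in the set of every node reached. The masses of two siblings sum to at most $1+1/Q$ times the mass of their parent. The descendants of $v$ at any fixed depth thus have total mass at most $e\,\pi(V_v)$.

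Consider a round starting at $v$ with $\pi(V_v)>0$. Call an internal node of its subtree *heavy* if its mass is at least $\pi(V_v)/K$. There are at most $3KQ$ heavy nodes. Query all of them in order of depth, while keeping a pointer that starts at $v$. Whenever the pointer is at the node just queried, move it to the indicated child.

The pointer ends at a leaf or at a node of mass below $\pi(V_v)/K$. If no leaf is reached in $r$ rounds, then $\pi(D)<K^{-r}$. Every task with $\pi(D)\ge K^{-r}$ therefore reaches a leaf, whose predictor we output.

Each round uses a fresh pointer of $O(\log(KQ))$ bits, and the earlier pointers determine its starting node. Thus $S=O(r\log(KQ))$ and $T=O(KQ\log(KQ))$. Apply Theorem 3.3. ∎

**Proof of the upper bound in Theorem 5.1.** Each of $R-1$ rounds finds the next $\lceil d/(R-1)\rceil$ bits of $s$, or all remaining bits. To extend the known prefix to position $b$, apply Lemma B.1 with $\kappa=\Theta(1/d)$ and $6\kappa<1/d$ to the functions
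$$
(-1)^{\sum_{i\le b}s'_ix_i}\,\mathbf 1\{x_i=0\text{ for all }i>b\},
$$
where $s'$ ranges over the extensions of the prefix.

The correct extension agrees with $y$ wherever the indicator is one. An extension whose first error is at position $j$ disagrees with $y$ on the whole mixture component that selects $j$. That component has probability $1/(2d)$, so the correlation drops by at least $1/d$. The search therefore finds the correct extension.

The output $2(-1)^{s\cdot x}$ has loss $\log(1+e^{-4})<1/4$. Apply Theorem 3.3. ∎

**Proof of the upper bound in Theorem 5.2.** Take $\theta\in\mathbb R^d$, initially zero, with $\varphi=0$, $k=1$, $\mu=0$ and $h=1/\tau=8dL$. Then $\theta$ stays integral, so we may prescribe the value and gradient of $f=\varphi_0$ at each integer point.

Call coordinate $j$ *decided* if $|\theta_j|>h/(4d)$, and put $\hat s_j=\mathbf 1\{\theta_j<0\}$. If all coordinates are decided, let $f=2(-1)^{\hat s\cdot x}$, with zero gradient.

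Otherwise let $\ell$ be the first block with an undecided coordinate, and let $f=0$. For $j$ in block $\ell$, set
$$
\partial_{\theta_j}f=(-1)^{\sum_{i\le(\ell-1)m}\hat s_ix_i}\,
\mathbf 1\{x_j=1\text{ is the only 1 in blocks }\ell,\dots,L\}.
$$
All other derivatives are zero.

If the earlier blocks are correct, then $-\partial_{\theta_j}\mathcal L=(-1)^{s_j}p_j$ with $p_j\ge1/(2d)$. The total error in any coordinate over $L$ steps is at most $h/(8d)$. By induction, after step $\ell$ exactly the first $\ell$ blocks are decided, and they are correct. ∎

## Appendix C. Proofs of the Lower Bounds

Fix the input distribution and an $N$-bounded network, and put $\kappa_0=1/(4N^4)$. The *test functions* at $\theta$ are
$$
\varphi_i(\cdot\,;\theta)/N\quad\text{and}\quad\partial_{\theta_j}\varphi_i(\cdot\,;\theta)/N\qquad(0\le i\le M,\ 1\le j\le P),
$$
averaged over the body's random bits. There are at most $3N^2$ of them. The *profile* at $\theta$ is the list of their correlations with $y$. An estimate of the profile is *accurate* if every entry has error at most $\kappa_0$.

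**Lemma C.1.** *Let $(\theta,w)$ satisfy the bounds of Assumption 3.2.*

1. *Admissible values of both gradients can be computed from $(\theta,w)$ and an accurate estimate of the profile, with no other information about the labels.*
2. *If every test function has correlation at most $\kappa_0$ in absolute value with $y$ under some distribution, then the loss under that distribution exceeds $1/2$.*

*Proof.* The first term of (1) does not involve the labels. The second term and each of its partial derivatives are linear combinations of profile entries. Ignoring features that vanish identically, the absolute coefficients sum to at most $N(1+N^2)$. Moreover,
$$
N(1+N^2)\kappa_0\le\min\{1/(2N),\,5/32\}.
$$
Each gradient entry can thus be estimated within $\tau/2$ and rounded to $\tau\mathbb Z$. In part 2, the loss is at least $\log2-5/32>1/2$. ∎

We use part 1 to define *reference runs* from chosen profile estimates. Such a run is stopped, and requests no further profiles, if it would use a point violating Assumption 3.2. This cannot occur while all earlier estimates are accurate, because the run up to then is admissible.

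Write $\theta^j$ for the slow parameters after cycle $j$. In both algorithms, all slow points visited in a cycle are determined by the end of its backward pass.

**Proof of Theorem 3.5.** Estimate every profile by zero. The reference run is then the same for all tasks.

Distinct parities are orthonormal. By Bessel's inequality, a test function has correlation above $\kappa_0$ in absolute value with at most $\kappa_0^{-2}=16N^8$ of them. At any one slow point, the zero estimate is therefore inaccurate for at most $48N^{10}$ tasks.

If the estimate is accurate at all visited points, the run is admissible and its final loss exceeds $1/2$. Learning half of the tasks thus requires at least $K/(96N^{10})$ distinct slow points. Algorithm 2 visits at most $R+1$, and Algorithm 1 visits at most $Rk+1$.

For $R=1$, the estimate at $\theta^0$ already determines $\theta^1$. Suppose the zero estimate is accurate at these two points, and complete the fast steps in any admissible way. Lemma C.1(2) applies to the resulting $w$, so the task is not learned. Hence $K/2\le96N^{10}$. ∎

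**Lemma C.2.** *Put*
$$
Z=100(R+1)N^{10},\qquad g_0=\Big\lceil\frac{\log_2Z}{m}\Big\rceil,\qquad g=\Big\lceil\frac{\log_2(kZ)}{m}\Big\rceil .
$$
*If $L\ge2g_0+(R-1)g$, then an $N$-bounded network learns fewer than half of the graded parities in $R$ cycles of either algorithm.*

*Proof.* Draw $s$ uniformly. Say that an example has *level* $\ell\le L$ if its selected coordinate lies in block $\ell$. Examples from the uniform component have level $L+1$. For $\ell\le L$, labels at level $\ell$ depend only on the first $\ell$ blocks of $s$.

*One test function.* Let $|\psi|\le1$, and suppose that $\psi$ depends on $s$ only through its first $a$ blocks. For $a+b\le L$, consider
$$
E(s)=\mathbb E\big[y\psi(x)\mathbf 1\{\text{level}>a+b\}\big].
$$
On these levels, blocks $a+1,\dots,a+b$ of $x$ are uniform and independent of the rest of $x$. Fix all other blocks of $s$. Then $E(s)$ is the Fourier coefficient, indexed by these $bm$ bits of $s$, of a fixed function bounded by $1$. Parseval's identity and Markov's inequality give
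$$
\Pr_s\big[|E(s)|>\kappa_0\big]\le16N^8\,2^{-bm}. \tag{4}
$$
The same bound holds for the correlation of $\psi$ with $y$ under the uniform component.

*The reference run.* Put $a_j=g_0+jg$. In stage $0$, estimate the profile at $\theta^0$ by its contribution from levels at most $a_0$. In stage $j$, for $1\le j\le R-1$, estimate the profiles at the at most $k$ new slow points of cycle $j$ by their contributions from levels at most $a_j$. These points include $\theta^j$.

By induction, the estimates up to stage $j$ depend only on the first $a_j$ blocks of $s$. They determine the run through backward pass $j+1$, and hence all slow points of cycle $j+1$.

Apply (4) with $(a,b)=(0,g_0)$ in stage $0$, and with $(a,b)=(a_{j-1},g)$ in stage $j\ge1$. A union bound shows that each stage contains an inaccurate estimate with probability at most $48N^{10}/Z$.

*The final predictor.* The point $\theta^R$ depends only on the first $a_{R-1}\le L-g_0$ blocks of $s$. By the uniform version of (4), all its test functions have correlation at most $\kappa_0$ in absolute value under the uniform component, except with probability $48N^{10}/Z$.

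The total exceptional probability is at most
$$
(R+1)\cdot48N^{10}/Z<1/2 .
$$
For every other $s$, the reference run is admissible through the last backward pass. Complete the last cycle in any admissible way. By Lemma C.1(2), the loss on the uniform component exceeds $1/2$. That component has probability $1/2$, so $\mathcal L>1/4$. ∎

**Proof of the lower bounds in Theorems 5.1 and 5.2.** For $m=1$, Lemma C.2 shows that learning half of the tasks requires
$$
d<2g_0+(R-1)g\le(R-1)\log_2k+(R+1)\log_2(2Z).
$$
This is the bound in Theorem 5.1.

For Theorem 5.2, suppose that $1\le R\le L-1$. Then $kZ\le100LkN^{10}\le2^m$, so $g_0=g=1$. The hypothesis of Lemma C.2 becomes $L\ge R+1$, which holds. ∎
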